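# Gaussian Processes with Unknown State-Dependent Noise: The Price of Not Knowing the Noise Is the Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers two coupled Gaussian processes (GPs) that learn a function and its state-dependent noise variance, and determines how much accuracy is lost relative to an oracle that knows the noise. The loss is governed by the largest leverage $\tau$ of a training sample in either GP. We give a polynomial-time iteration whose mean squared error at every state is at most $1+C\tau$ times the oracle's posterior variance, once $\tau$ is below an inverse squared logarithm. The constant $C$ is absolute, and the kernels, training inputs, and dimension are arbitrary. The learned variance likewise reproduces the GP that observes the true noise. A lower bound shows that no estimator can guarantee a factor below $1+\tau/24$. Without any leverage condition, and even where the noise vanishes, the iteration yields valid confidence bounds for chance-constrained control.

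## I. Introduction

A controller with a learned model needs to know both the model error and the noise at each state. Menner and Berntorp [1] estimate them with a *posterior-GP* for the function and a *prior-GP* for the variance, each of which supplies the other's input. They prove convergence of their iteration when the kernel matrix is the identity, and they use simulations to compare its accuracy with that of a GP that is given the true noise. This paper determines how closely this oracle can be approached from finite data.

### A. Motivating Example

Suppose a constant is measured $n$ times at each of $L$ states, and every state has its own noise variance. The oracle weights the measurements by their inverse variances, which can beat equal weighting by an arbitrary factor. For $n=1$, the weights cannot be learned, and every estimator can lose a power of $L$ [15]. For large $n$, each variance can be learned to relative accuracy $n^{-1/2}$, which suggests a relative loss of order $1/n$.

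In GP regression there are usually no repeated measurements. Information passes between states through two kernels, and an error in either GP corrupts the other. We show that the loss nevertheless behaves as in the example, with the largest leverage in the role of $1/n$.

### B. Contributions and Algorithmic Realization

The paper has three results.

1. If the largest leverage $\tau$ is small, the risk of the posterior-GP is within a factor $1+C\tau$ of the oracle's worst-case risk. Both GPs reproduce the outputs of their oracles to within $C\sqrt\tau$ posterior standard deviations (Theorem 1).
2. The order $\tau$ of the excess risk is optimal (Theorem 2).
3. For every design, both GPs have valid confidence bounds, with multipliers that involve neither the dimension nor the information gain (Theorem 3).

The algorithm differs from the one in [1] in three ways. It starts by distrusting every sample, and it halves an assumed variance only if the data support this and the sample's leverage stays small. It corrects the squared residuals for the effect of fitting the mean. Finally, it weights each half of the data with variances learned from the other half.

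### C. Related Works

*GPs with input-dependent noise:* Two-GP models go back to [2], and alternating algorithms appear in [1], [3], [4]. These works do not give a finite-sample comparison with the oracle. The confidence bounds in [5] assume known variances, and those in [6], [7] use repeated measurements at each input.

*Estimated weights in regression:* For a mean with a fixed number of parameters, the oracle is attained asymptotically [8], [9], and asymptotic expansions of the loss are given in [10]–[12]. The closest finite-sample results are [13] and [14]. In [13], an alternating algorithm attains the oracle rate up to logarithms, for a linear mean, Gaussian inputs, and a rank-one quadratic variance. It exploits the rank and needs fewer samples in that model than our method. In [14], the learner chooses the inputs, and the cost of learning a quadratic variance grows with the square of the ratio of the largest to the smallest variance. In contrast, we obtain leading constant one and the sharp order of the remainder, for arbitrary inputs and kernels. The variance ratio enters only through a logarithm in the leverage condition. Unstructured variances are studied in [15], [16].

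*Techniques taken from earlier work:* Our residual correction is a kernel version of the Hadamard estimator [17], [18]. Weighted regression of squared residuals appears in [19], and reweighting to cap leverages appears in [20]. Cross-fitting [21] and the use of sign symmetry of the noise [22] are classical.

### D. Preliminaries and Notation

Inequalities between vectors hold element-wise, $\circ$ is the element-wise product, and $r^{\circ2}=r\circ r$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ for Hilbert-space and operator norms, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The symbol $C$ denotes an absolute constant that may change between occurrences. We use three standard results.

**(F1) Hanson–Wright inequality [23].** For a standard Gaussian vector $\xi$, a symmetric matrix $W$, and $s>0$, we have $|\xi^TW\xi-\operatorname{tr}W|\le C(\sqrt s\|W\|_F+s\|W\|)$ with probability at least $1-2e^{-s}$.

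**(F2) Matrix Chernoff inequality [24].** Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$ whose sum has mean $I$. The sum is $\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.

**(F3) Van Trees inequality [25].** Consider a location model with a smooth positive density and Fisher information $\mathcal I$. Under the prior $\cos^2(\pi\theta/2)$ on $[-1,1]$, every estimator of $\theta$ has mean squared error at least $1/(\mathcal I+\pi^2)$.

## II. Problem Statement

### A. Stochastic Control Formulation

Following [1], we consider the system
$$x^+=\mathsf f(x,\mathsf u)+B\big(h(x,\mathsf u)+\epsilon\big),$$
where $\mathsf f$ and the full-column-rank matrix $B$ are known. Each transition reveals the residual $y=h+\epsilon$. Enforcing a chance constraint on $x^+$ requires an interval that contains $y$ with a prescribed probability. We treat one scalar component and let $x$ stand for the pair $(x,\mathsf u)$.

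### B. Gaussian-Process Regression

The training data are
$$y_i=h(x_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,g(x_i)),\qquad i=1,\dots,N,$$
with independent noise. The inputs are arbitrary fixed points. Random inputs that are independent of the standardized noise are covered by conditioning. We write $Y=(y_i)$ and $g_i=g(x_i)$, and we also use $g$ for the vector $(g_i)$.

The two GPs have kernels $k$ and $\kappa$, Gram matrices $K$ and $Q$, and feature maps $\phi(x)=k(x,\cdot)$ and $\psi(x)=\kappa(x,\cdot)$. We abbreviate $\phi_i=\phi(x_i)$ and $\psi_i=\psi(x_i)$. Throughout, we assume
$$\|h\|_k\le1,\qquad\|g\|_\kappa\le1,\qquad k(x_i,x_i)\le1,\qquad\kappa(x_i,x_i)\le1, \tag{1}$$
where the norms are those of the reproducing kernel Hilbert spaces. Any known norm bounds can be absorbed into the kernel amplitudes, after which the last two conditions are a choice of units for $y$. Note that $|h(x_i)|\le1$ and $g_i\le1$.

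Let $G=\operatorname{diag}(g)\succ0$, and let $k_x$ and $\kappa_x$ be the vectors of kernel values between $x$ and the inputs. The two *oracle GPs* are
$$\lambda_\star(x)=k_x^T(K+G)^{-1}Y,\qquad \gamma_\star(x)=\kappa_x^T(Q+2G^2)^{-1}\epsilon^{\circ2},$$
with posterior variances
$$\Lambda_g(x)=k(x,x)-k_x^T(K+G)^{-1}k_x,\qquad \Gamma_g(x)=\kappa(x,x)-\kappa_x^T(Q+2G^2)^{-1}\kappa_x.$$
The second oracle observes the squared noise and knows its variance $2g_i^2$.

Define $|a|_*^2=a^T(K+G)a$ and $a_g=(K+G)^{-1}k_x$. The worst-case mean squared error of a linear estimate $a^TY$ of $h(x)$, over $\|h\|_k\le1$, is
$$\mathcal R(a)=\Big\|\phi(x)-\sum_ia_i\phi_i\Big\|^2+\sum_ia_i^2g_i=\Lambda_g(x)+|a-a_g|_*^2. \tag{2}$$
Hence, $\Lambda_g(x)$ is also the minimax linear risk for known noise.

A *profile* is a vector $v\in(0,\infty)^N$ of assumed variances. We define $\Lambda_v$ and $\Gamma_v$ by replacing $g$ with $v$. The *leverage* of $v$ is
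$$\tau(v)=\max_i\ \max\left\{\frac{\Lambda_v(x_i)}{v_i},\ \frac{\Gamma_v(x_i)}{2v_i^2}\right\}.$$
This is the largest weight that either GP gives to a sample when predicting at that sample's input.

## III. Mathematical Formulation of the Coupled Gaussian Processes

Both GPs are fitted on random subsets $S$ that contain each sample with probability $p=p_S$. The assumed variances are scaled by $p$, so that a subset imitates the full data set. We write $V=\operatorname{diag}(v_i)_{i\in S}$.

### A. Posterior-GP

The posterior-GP on $S$ is
$$a_{S,v}(x)=(K_S+pV)^{-1}k_{x,S},\qquad \lambda_{S,v}(x)=a_{S,v}^TY_S,\qquad \Lambda_{S,v}(x)=k(x,x)-a_{S,v}^Tk_{x,S}.$$
Coefficient vectors are extended by zero outside $S$. Define
$$A_{S,v}=I+\sum_{i\in S}\frac{\phi_i\otimes\phi_i}{pv_i},\qquad e=A_{S,v}^{-1}\phi(x).$$
The feature-space form of the GP equations gives, for $a=a_{S,v}(x)$ and $i\in S$,
$$a_i=\frac{\langle e,\phi_i\rangle}{pv_i},\qquad \phi(x)-\sum_ia_i\phi_i=e,\qquad \Lambda_{S,v}(x)=\langle\phi(x),e\rangle=\|e\|^2+p\sum_ia_i^2v_i. \tag{3}$$

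### B. Prior-GP

Let $M=p\,(V^{-1/2}K_SV^{-1/2}+pI)^{-1}$. The standardized residuals of the posterior-GP are $r=MV^{-1/2}Y_S$. The prior-GP is trained on the corrected squared residuals
$$Z=V(M\circ M)^{-1}r^{\circ2}, \tag{4}$$
and is given by
$$b_{S,v}(x)=(Q_S+2pV^2)^{-1}\kappa_{x,S},\qquad\gamma_{S,v}(x)=b_{S,v}^TZ,\qquad\Gamma_{S,v}(x)=\kappa(x,x)-b_{S,v}^T\kappa_{x,S}.$$
The identities (3) hold with $(\psi,2v_i^2,b,\Gamma)$ in place of $(\phi,v_i,a,\Lambda)$. We denote the corresponding operator by $\tilde A_{S,v}$. For the full data set, with $p=1$, we omit $S$.

Comparing the operators shows that, for $c\ge1$,
$$v\le cw\quad\Longrightarrow\quad\Lambda_{S,v}\le c\,\Lambda_{S,w},\qquad\Gamma_{S,v}\le c^2\,\Gamma_{S,w}. \tag{5}$$

*Remark 1 (Role of the correction):* If the mean is fitted separately on groups of $n$ samples, plain squared residuals have relative bias $1/n$. A constant variance can be estimated to relative accuracy $N^{-1/2}$, so this bias dominates when $N\gg n^2$. The correction (4) removes it.

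### C. Iterative Algorithm

Let $c_0$ be a sufficiently small absolute constant. The algorithm has one integer parameter $J\ge\log_2N$, where $2^{-J}$ is the smallest variance to be resolved. We set
$$t=c_0/J^2,\qquad\delta=2^{-20J},$$
and take $J$ large enough that $2^{-J}\le t$.

Each sample is assigned independently to one fold. For $m\in\{1,2\}$, there are search folds $S^m_1,\dots,S^m_{2J}$ with $p=1/(8J)$ and refinement folds $R_1^m,R_2^m$ with $p=1/8$. Their union is the half $H^m$, with $p=1/2$. Let $\mathcal S$ contain all folds and both halves, and define
$$\ell_i(v)=\max_{S\in\mathcal S}\ \max\left\{\frac{\Lambda_{S,v}(x_i)}{v_i},\ \frac{\Gamma_{S,v}(x_i)}{2v_i^2}\right\},\qquad i=1,\dots,N.$$

> **Algorithm 1.** For $m=1,2$:
>
> 1. *Initialize.* Set $v_i=2^J$ for all $i$.
> 2. *Search.* For $j=1,\dots,2J$, simultaneously halve every $v_i$ that satisfies both $\gamma_{S_j^m,v}(x_i)\le\frac38v_i$ and $\ell_i(v)\le t/4$. Call the final profile $v^m$.
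> 3. *Refine.* Set $u=v^m$. For $R=R_1^m$ and then $R=R_2^m$, simultaneously replace every $u_i$ by the projection of $\gamma_{R,u}(x_i)$ onto $[v_i^m/8,\,2v_i^m]$. Call the final profile $u^m$.
>
> Return $\lambda=\frac12(\lambda_{H^1,u^2}+\lambda_{H^2,u^1})$, and return $\gamma,\Lambda,\Gamma$ defined by the same average.

The algorithm takes $O(J^2N^3)$ arithmetic operations. Given the split, $u^m$ depends only on the outputs in $H^m$.

## IV. Theoretical Properties of the Algorithm

Lemma 1 shows that the algorithm is always well defined. Lemma 2 shows that corrected residuals behave like the true squared noise, and Lemma 3 shows that the search finds the noise up to a constant factor. The three theorems then give the comparison with the oracle. Complete proofs of Lemmas 2–3 and of the theorems are in the Appendix.

**Lemma 1.** *For any data and any split, every search iterate satisfies $\ell_i(v)\le t$ for all $i$. Every refined profile satisfies $\ell_i(u)\le256t$ and $u_i\ge2^{-J-3}$. Every matrix $M\circ M$ used by the algorithm is invertible.*

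*Proof:* Initially, $\ell_i\le2^{-J}\le t$. By (5), decreasing $v$ does not increase any posterior variance. Hence, $\ell_i$ does not increase if $v_i$ is kept, and it grows by at most a factor of four if $v_i$ is halved. The claims for $u$ follow from (5), $v^m/8\le u\le2v^m$, and $v^m\ge2^{-J}$.

For any profile $v$ used by the algorithm, $P=I-M$ satisfies $0\preceq P\preceq I$ and $P_{ii}=\Lambda_{S,v}(x_i)/(pv_i)\le2048Jt\le1/6$. Moreover,
$$I-M\circ M=2\operatorname{diag}(P)-P\circ P \tag{6}$$
is symmetric, with absolute row sums at most $2P_{ii}+(P^2)_{ii}\le3P_{ii}\le1/2$. ∎

**Lemma 2.** *Fix $S$, $p$, and a profile $v\ge g/8$. Suppose that, for some $\rho\le1/6$ and all $i\in S$,*
$$\Lambda_{S,v}(x_i)\le\rho pv_i,\qquad\Gamma_{S,v}(x_i)\le2\rho pv_i^2 .$$
*Then, for every $x$ and $s\ge1$,*
$$\big\|\gamma_{S,v}(x)-b_{S,v}(x)^T\epsilon^{\circ2}\big\|_2\le C\sqrt{\rho\,\Gamma_{S,v}(x)/p}, \tag{7}$$
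$$\Pr\Big(|\gamma_{S,v}(x)-g(x)|>C(\sqrt s+s\sqrt\rho)\sqrt{\Gamma_{S,v}(x)/p}\Big)\le4e^{-s}. \tag{8}$$

*Proof (sketch):* The estimate is a quadratic polynomial in the noise. The correction makes the diagonal of its quadratic part exact, and all remaining terms have relative size $\sqrt\rho$.

**Lemma 3.** *(i) Given any split, the following holds with probability at least $1-\delta$ for both $m$. We have $g\le v^m$, and $v^m\le4w$ for every profile $w\ge\max(g,2^{-J})$ with $\max_i\ell_i(w)\le t/16$.*

*(ii) If a fixed profile $w$ has $\tau(w)\le t/32$, then with probability at least $1-\delta$ the split satisfies*
$$A_{S,w}\succeq\tfrac12A_w,\qquad\tilde A_{S,w}\succeq\tfrac12\tilde A_w\qquad\text{for all }S\in\mathcal S. \tag{9}$$
*In that case, $\max_i\ell_i(w)\le2\tau(w)$.*

*Proof (sketch):* The leverage constraint makes every halving test reliable. By (5), the entries that are furthest above $w$ always pass both tests. Part (ii) follows from (F2).

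**Theorem 1.** *Suppose that $g_i\ge2^{-J}$ for all $i$ and that $\tau(g)\le c_0/(32J^2)$. Let $\tau=\max\{\tau(g),2^{-J}\}$. Then, for every state $x$,*
$$\mathbb E\big(\lambda(x)-h(x)\big)^2\le(1+C\tau)\,\Lambda_g(x), \tag{10}$$
$$\mathbb E\big(\lambda(x)-\lambda_\star(x)\big)^2\le C\tau\,\Lambda_g(x),\qquad \mathbb E\big(\gamma(x)-\gamma_\star(x)\big)^2\le C\tau\,\Gamma_g(x). \tag{11}$$
*The expectations are over the noise and the split.*

*Proof (sketch):* The refined weights have relative error of order $\sqrt\tau$, and a resolvent expansion gives (11). This alone would give the factor $1+C\sqrt\tau$ in (10). After the second refinement, however, the weights are even functions of the noise up to order $\tau$, so the first-order term cancels.

**Theorem 2.** *For all $n\ge1$ and $L\ge4$, there are kernels, a design with $N=nL$ samples, and a state $x$ such that every estimator $\hat h$ satisfies*
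$$\sup_{h,g}\ \frac{\mathbb E(\hat h-h(x))^2}{\Lambda_g(x)}\ \ge\ 1+\frac1{24n}.$$
*The supremum is over pairs that satisfy (1), $g_i\ge1/(30N)$, and $\tau(g)\le1/n$.*

*Proof (sketch):* In the motivating example, we perturb the precisions randomly by a relative amount $1/(2\sqrt n)$ and bound the loss of Fisher information.

For $J\ge\log_2(30N)$ and $n\ge32/t$, Theorem 1 applies to this whole class. Thus, the worst-case price of not knowing the noise is $1+\Theta(\tau)$. The next theorem needs no assumption beyond (1).

**Theorem 3.** *Let the design be arbitrary, and let $g\ge0$ be allowed to vanish.*

*(i) For every $x$ and $s\ge1$, with probability at least $1-\delta-12e^{-s}$,*
$$|\lambda(x)-h(x)|\le7\sqrt{s\Lambda(x)},\qquad|\gamma(x)-g(x)|\le Cs\sqrt{\Gamma(x)}.$$

*(ii) Let $w\ge\max(g,2^{-J})$ be any fixed profile with $\tau(w)\le t/32$. With probability at least $1-2\delta$, we have $\Lambda\le16\Lambda_w$ and $\Gamma\le128\Gamma_w$ at all states.*

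*(iii) There is such a profile $w$ that equals $\max(g_i,2^{-J})$ at all but at most $32(d_k+d_\kappa)/t$ samples, where*
$$d_k=\operatorname{tr}K(K+2^{-J}I)^{-1},\qquad d_\kappa=\operatorname{tr}Q(Q+2^{-2J}I)^{-1}.$$

*Proof (sketch):* Parts (i) and (ii) combine Lemmas 2 and 3. For (iii), we take a minimal feasible profile and count its active leverage constraints.

*Remark 2:* By (ii) and (iii), the reported variances are, with high probability, at most constant multiples of those of an oracle that uses the floor $2^{-J}$ and discards $O(J^2(d_k+d_\kappa))$ particular samples.

## V. Examples

### A. Illustrative Estimation Examples

*Linear models:* Let the kernels be given by $d$ and $q$ features, with full-rank feature matrices. Then $\Lambda_g(x)$ is at most the variance of generalized least squares with known weights. Also, $\tau(g)$ is at most the largest hat value of the two weighted regressions. If the hat values are comparable to their averages, the inflation in (10) is $1+O((d+q)/N)$ as soon as $N$ exceeds a constant multiple of $(d+q)J^2$.

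*Continuous kernels:* Suppose each $x_i$ has $n$ neighbors $x_j$ with $\|\phi_i-\phi_j\|^2\le g_i/n$ and $\|\psi_i-\psi_j\|^2\le g_i^2/n$. Then $g_j\le2g_i$. Using the average over these neighbors in (2), and in its analog for $\Gamma_g$, gives $\tau(g)\le5/n$. Hence, order $J^2$ close neighbors suffice for Theorem 1, and no input needs to be repeated.

### B. Application to Stochastic Control

Fix a finite grid $\mathcal X_0$ and $\delta'\in(0,1)$, and set $s=\ln(12|\mathcal X_0|/\delta')$. For a state $x$ with assigned grid point $\bar x$, and for $z\ge0$, define
$$\varrho(x)=7\sqrt{s\Lambda(\bar x)}+\|\phi(x)-\phi(\bar x)\|+z\Big(\gamma(\bar x)+Cs\sqrt{\Gamma(\bar x)}+\|\psi(x)-\psi(\bar x)\|\Big)_+^{1/2}.$$
Theorem 3(i), a union bound, and (1) give the following guarantee. With probability at least $1-\delta-\delta'$ over the training stage, at all states simultaneously, a new residual $y$ satisfies
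$$\Pr\big(|y-\lambda(\bar x)|\le\varrho(x)\big)\ge\Pr\big(|\mathcal N(0,1)|\le z\big).$$
A controller that enforces its constraint for all residuals in this interval therefore meets the corresponding one-step chance constraint at every state it visits.

## VI. Conclusions

This paper showed that not knowing the state-dependent noise inflates the risk of GP regression by a factor $1+\Theta(\tau)$ in the worst case, where $\tau$ is the largest leverage. An iteration between two GPs attains this factor for arbitrary kernels and designs with $\tau\le c_0/(32J^2)$, and it gives valid confidence bounds for all designs.

The analysis assumes Gaussian noise, known norm bounds, and training inputs that do not depend on the training noise. It therefore does not cover training on a single closed-loop trajectory. The constants were not optimized, and we do not claim that the threshold $J^{-2}$ is the weakest possible.

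## Appendix: Proofs

### Proof of Lemma 2

Let $\beta=Vb_{S,v}(x)$ and $\sigma^2=\Gamma_{S,v}(x)/(2p)$. By (3) for the prior-GP and the Cauchy–Schwarz inequality,
$$|\beta|\le\sigma,\qquad|\beta_i|\le\frac{\sqrt{\Gamma_{S,v}(x)\Gamma_{S,v}(x_i)}}{2pv_i}\le\sigma\sqrt\rho,\qquad|b_{S,v}^Tg-g(x)|\le\sqrt{\Gamma_{S,v}(x)}. \tag{12}$$
Let $\omega=(M\circ M)^{-1}\beta$ and $\Omega=\operatorname{diag}(\omega)$. The matrix in (6) has $\ell_1$, $\ell_2$, and $\ell_\infty$ operator norms at most $3\rho$. Therefore,
$$|\omega|\le|\beta|/(1-3\rho),\qquad|\omega|_\infty\le2|\beta|_\infty.$$

Write $r=M\xi+\mu$, where $\xi=V^{-1/2}\epsilon_S$ has independent entries of variance at most $8$. With $A=A_{S,v}$, (3) gives $\mu_i=\langle A^{-1}h,\phi_i\rangle/\sqrt{v_i}$. Thus,
$$|\mu|^2=p\langle A^{-1}h,(A-I)A^{-1}h\rangle\le1,\qquad\mu_i^2\le\Lambda_{S,v}(x_i)/v_i\le\rho,$$
and $|\Omega\mu|\le2\sigma\sqrt\rho$. Now,
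$$\gamma_{S,v}(x)=r^T\Omega r=\xi^TM\Omega M\xi+2\mu^T\Omega M\xi+\mu^T\Omega\mu .$$
Since $\|M\|\le1$, the second term is a centered Gaussian with standard deviation at most $C\sigma\sqrt\rho$. The third term has absolute value at most $2\sigma\sqrt\rho$.

The diagonal of $M\Omega M$ is $(M\circ M)\omega=\beta$. Hence, the first term equals $b_{S,v}^T\epsilon^{\circ2}+\xi^TW\xi$, where $W$ has zero diagonal and
$$\|W\|_F^2=\|M\Omega M\|_F^2-|\beta|^2\le|\omega|^2-|\beta|^2\le18\rho\sigma^2.$$
As $\mathbb E(\xi^TW\xi)^2\le128\|W\|_F^2$, this proves (7).

The first term has mean $b_{S,v}^Tg$. Its matrix satisfies $\|M\Omega M\|_F\le2\sigma$ and $\|M\Omega M\|\le2\sigma\sqrt\rho$. Applying (F1) to it, the Gaussian tail bound to the second term, and the last bound in (12) proves (8). ∎

### Proof of Lemma 3

*(i)* Condition on the split and on the folds used in earlier rounds. The current profile $v$ is then fixed, and the noise in the current fold $S$ is independent of it. Suppose $g\le v$, which holds initially. By Lemma 1, Lemma 2 applies with $\rho=8c_0/J$, and $\Gamma_{S,v}(x_i)/p\le2\rho v_i^2$ for all $i$.

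Take $s=20J$, so that $s\rho=160c_0$. For small $c_0$, (8) gives
$$|\gamma_{S,v}(x_i)-g_i|\le C(\sqrt{s\rho}+s\rho)\,v_i\le v_i/8\quad\text{for all }i, \tag{13}$$
except with probability $4Ne^{-s}$. If $v_i$ is halved, then $g_i\le\frac38v_i+\frac18v_i=v_i/2$, so $g\le v$ persists. By induction, (13) holds in all $4J$ rounds except with probability $16JNe^{-20J}\le\delta$.

On this event, let $w$ be as in the statement and set $D_j=\max\{4,2^{2J-j}\}$. We claim that $v\le D_jw$ after $j$ rounds. This is true for $j=0$. Assume it for $j$, and consider an entry with $v_i>D_{j+1}w_i$.

- Since $v_i>4g_i$, (13) gives $\gamma_{S,v}(x_i)\le\frac38v_i$.
- Since $D_jw_i<2v_i$, (5) gives $\ell_i(v)\le4\ell_i(w)\le t/4$.

The entry is therefore halved, and $v_i/2\le D_jw_i/2\le D_{j+1}w_i$. All other entries already satisfy the claim for $j+1$. Finally, $D_{2J}=4$.

*(ii)* Both $A_{S,w}$ and $A_w$ are the identity on the orthogonal complement of the $\phi_i$. We can thus work in their span, which has dimension at most $N$. The operator $A_w^{-1/2}A_{S,w}A_w^{-1/2}$ has mean $I$. It is the sum of $A_w^{-1}$ and independent rank-one terms of norm at most $\tau(w)/p\le8c_0/J$.

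Split $A_w^{-1}$ into equal deterministic pieces that obey the same bound. By (F2), the failure probability is at most $Ne^{-J/(64c_0)}$. The same argument applies to $\tilde A$. For small $c_0$, a union bound over both operators and the $4J+6$ sets proves (9). ∎

### Proof of Theorem 1

We abbreviate $\Lambda_g=\Lambda_g(x)$ and $\Gamma_g=\Gamma_g(x)$.

*Step 1: Removing the failure event.* Let $\mathcal E$ be the event (9) for $w=g$, which depends only on the split. On $\mathcal E$, define an idealized algorithm that replaces $v^m$ by $g$ after the search whenever $g\le v^m\le4g$ fails. Its profile $v^m$ still depends only on the noise in the search folds of $H^m$, and the bounds of Lemma 1 still hold. By Lemma 3, $\mathcal E$ occurs and the two algorithms agree with probability at least $1-2\delta$.

For the actual algorithm, (3) and $u_i\ge2^{-J-3}$ always give
$$|a_i|\le C2^J\sqrt{k(x,x)},\qquad|b_i|u_i\le C2^J\sqrt{\kappa(x,x)}$$
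for the coefficients on either half. By (6), $\sum_i|Z_i|/u_i\le2|r|^2\le C2^J|Y|^2$. Since $N\le2^J$,
$$\|\lambda(x)\|_4\le C2^{2J}\sqrt{k(x,x)},\qquad\|\gamma(x)\|_4\le C2^{3J}\sqrt{\kappa(x,x)}.$$
The first bound also holds for $\lambda_\star(x)$ and $h(x)$, and the second for $\gamma_\star(x)$. Moreover,
$$k(x,x)\le\|A_g\|\Lambda_g\le2^{2J+1}\Lambda_g,\qquad\kappa(x,x)\le\|\tilde A_g\|\Gamma_g\le2^{3J}\Gamma_g.$$
By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C2^{9J}\sqrt\delta\le C\tau$ times $\Lambda_g$ or $\Gamma_g$ to each expectation.

It remains to bound the expectations for the idealized algorithm, restricted to $\mathcal E$. Except in Step 4, we condition on a split in $\mathcal E$.

*Step 2: Accuracy of the weights.* Every profile $u$ from the end of the search onward satisfies $g/8\le u\le8g$. By (5) and (9),
$$\Lambda_{S,u}(\cdot)\le16\Lambda_g(\cdot),\qquad\Gamma_{S,u}(\cdot)\le128\Gamma_g(\cdot),\qquad\ell_i(u)\le C\tau .$$
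If $p_S\ge1/8$ and $u$ is independent of the noise in $S$, Lemma 2 therefore applies conditionally on $u$, with $\rho\le\min\{C\tau,1/6\}$. Integrating (8) shows that both refinement steps satisfy
$$\|\gamma_{R,u}(x_i)-g_i\|_4\le C\sqrt\tau\,g_i. \tag{14}$$
The projection interval contains $g_i$. Hence, after either refinement step, $\zeta_i=g_i/u_i-1$ satisfies
$$\|\zeta_i\|_4\le C\sqrt\tau. \tag{15}$$

*Step 3: Effect of the weights.* Let $p_S\ge1/8$, and let $u$ be the result of either refinement step. Put $A=A_{S,g}$, $A'=A_{S,u}$, and $f_i=\phi_i/\sqrt{pg_i}$. With sums over $S$,
$$A=I+\sum f_i\otimes f_i,\qquad A'=A+\sum\zeta_i\,f_i\otimes f_i\succeq A/8.$$
For a fixed element $\chi$ of the Hilbert space, define
$$\alpha_i(\chi)=\langle A^{-1}\chi,f_i\rangle,\qquad D(\chi)^2=\sum\zeta_i^2\alpha_i(\chi)^2,$$
$$d(\chi)=(A'^{-1}-A^{-1})\chi=-A'^{-1}\sum\zeta_i\alpha_i(\chi)f_i .$$
Since $\sum f_i\otimes f_i\preceq A$ and $\|A^{1/2}A'^{-1}A^{1/2}\|\le8$,
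$$\|d(\chi)\|^2+\sum\langle d(\chi),f_i\rangle^2=\|A^{1/2}d(\chi)\|^2\le64D(\chi)^2. \tag{16}$$
The numbers $\alpha_i(\chi)$ do not depend on the noise, and $\sum\alpha_i(\chi)^2\le\langle\chi,A^{-1}\chi\rangle$. Minkowski's inequality and (15) give
$$\|D(\chi)\|_4^2\le C\tau\langle\chi,A^{-1}\chi\rangle. \tag{17}$$

Write $\phi=\phi(x)$. By (3), the vector $c=a_{S,u}-a_{S,g}$ satisfies
$$\sum c_i\phi_i=-d(\phi),\qquad\sqrt{pg_i}\,c_i=\zeta_i\alpha_i(\phi)+(1+\zeta_i)\langle d(\phi),f_i\rangle.$$
Thus, $|c|_*\le CD(\phi)$.

The same computation applies to the prior-GP. There, the norm is $|b|_{**}^2=b^T(Q+2G^2)b$, and the perturbation $g_i^2/u_i^2-1$ has absolute value at most $9|\zeta_i|$. We obtain
$$\mathbb E|a_{S,u}-a_{S,g}|_*^2\le C\tau\Lambda_g,\qquad\mathbb E|b_{S,u}-b_{S,g}|_{**}^2\le C\tau\Gamma_g. \tag{18}$$

*Step 4: Effect of the split.* In this step, put $A=A_g$, $f_i=\phi_i/\sqrt{g_i}$, and $e=A^{-1}\phi$. Let $\sigma_i=1$ on $H^1$ and $\sigma_i=-1$ on $H^2$. These are independent uniform signs. The operators of the two halves with profile $g$ are $A_\pm=A\pm\sum_i\sigma_if_i\otimes f_i$.

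For $e_\pm=A_\pm^{-1}\phi$, the resolvent identity gives, on $\mathcal E$,
$$\|A^{1/2}(e_\pm-e)\|\le2\Big\|A^{-1/2}\sum_i\sigma_i\langle e,f_i\rangle f_i\Big\|.$$
The norm on the right has second moment
$$\sum_i\langle e,f_i\rangle^2\,\frac{\Lambda_g(x_i)}{g_i}\le\tau\Lambda_g .$$

Let $\bar a=\frac12(a_{H^1,g}+a_{H^2,g})$. Then $\sqrt{g_i}\,\bar a_i=\langle e_{\sigma_i},f_i\rangle$ and $\phi-\sum\bar a_i\phi_i=\frac12(e_++e_-)$. It follows that $|\bar a-a_g|_*^2\le\sum_\pm\|A^{1/2}(e_\pm-e)\|^2$. Defining $\bar b$ analogously, we have
$$\mathbb E\big[1_{\mathcal E}|\bar a-a_g|_*^2\big]\le8\tau\Lambda_g,\qquad\mathbb E\big[1_{\mathcal E}|\bar b-b_g|_{**}^2\big]\le8\tau\Gamma_g. \tag{19}$$

*Step 5: Proof of (11).* Suppose a vector $c$ is supported on $S$ and is independent of the noise in $S$. By (1),
$$\mathbb E(c^TY)^2\le\mathbb E|c|_*^2,\qquad\mathbb E(c^T\epsilon^{\circ2})^2\le\mathbb E|c|_{**}^2. \tag{20}$$
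Let $a^m=a_{H^m,u^{3-m}}$ and $\bar a^m=a_{H^m,g}$. Then
$$\lambda(x)-\lambda_\star(x)=\tfrac12\sum_m(a^m-\bar a^m)^TY+(\bar a-a_g)^TY.$$
Apply (20) to each term and average over the split. By (18) and (19), this gives the first bound in (11). For the second bound, first use (7) to replace $Z$ by $\epsilon^{\circ2}$ on each half, at an $L^2$ cost of $C\sqrt{\tau\Gamma_g}$, and then use the same decomposition.

*Step 6: The final weights are nearly even.* Fix $m$, let $u'$ be the profile after the first refinement, and put
$$\hat g_i=\gamma_{R_2^m,u'}(x_i),\qquad\bar g_i=b_{R_2^m,g}(x_i)^T\epsilon^{\circ2}.$$
Applying (7), (18), and (20) at the state $x_i$ gives
$$\|\hat g_i-\bar g_i\|_2\le C\sqrt{\tau\Gamma_g(x_i)}\le C\tau g_i.$$
The projection interval contains $[g_i/2,2g_i]$, so $|u_i^m-\hat g_i|\le2(\hat g_i-g_i)^2/g_i$. Furthermore,
$$\zeta_i=\frac{g_i}{u^m_i}-1=1-\frac{u^m_i}{g_i}+\frac{(u^m_i-g_i)^2}{u^m_ig_i}.$$
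Together with (14), these relations give
$$\|\zeta_i-\bar\zeta_i\|_2\le C\tau,\qquad\bar\zeta_i=1-\bar g_i/g_i. \tag{21}$$
The variable $\bar\zeta_i$ is unchanged under $\epsilon\mapsto-\epsilon$.

*Step 7: Proof of (10).* Let $a=\frac12(a^1+a^2)$. Write $\lambda(x)-h(x)=\Delta+\nu$, where
$$\Delta=\Big\langle h,\sum a_i\phi_i-\phi\Big\rangle,\qquad\nu=\tfrac12(\nu_1+\nu_2),\qquad\nu_m=(a^m)^T\epsilon.$$
Bars denote the same quantities with $\bar a^m$ in place of $a^m$. Since $a^m$ is independent of the noise in $H^m$, we have $\mathbb E\nu_m=0$ and $\mathbb E\nu_m^2=\mathbb E\sum_i(a_i^m)^2g_i$. Therefore,
$$\mathbb E(\Delta+\nu)^2\le\mathbb E\mathcal R(a)+\tfrac12\mathbb E\nu_1\nu_2+2\mathbb E\Delta\nu. \tag{22}$$
By (18), both $\|\nu_m-\bar\nu_m\|_2^2$ and $\|\Delta-\bar\Delta\|_2^2$ are at most $C\tau\Lambda_g$. By (3) and (9), $\|\bar\nu\|_2^2\le2\Lambda_g$.

Consider the second term in (22). Conditioning on the noise in one half shows that $\bar\nu_1\bar\nu_2$, $(\nu_1-\bar\nu_1)\bar\nu_2$, and $\bar\nu_1(\nu_2-\bar\nu_2)$ have mean zero. Hence,
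$$|\mathbb E\nu_1\nu_2|=|\mathbb E(\nu_1-\bar\nu_1)(\nu_2-\bar\nu_2)|\le C\tau\Lambda_g .$$

For the third term, $\bar\Delta$ is constant and $\mathbb E\nu=0$, so
$$|\mathbb E\Delta\nu|\le|\mathbb E(\Delta-\bar\Delta)\bar\nu|+C\tau\Lambda_g .$$
In the notation of Step 3, $\Delta-\bar\Delta$ is the average over the two halves of
$$-\langle h,d(\phi)\rangle=\sum\bar\zeta_i\alpha_i(\phi)\alpha_i(h)+\sum(\zeta_i-\bar\zeta_i)\alpha_i(\phi)\alpha_i(h)+\sum\zeta_i\alpha_i(\phi)\langle d(h),f_i\rangle .$$

- The first sum is even in $\epsilon$ and $\bar\nu$ is odd, so their product has mean zero.
- The second sum has $L^2$ norm at most $C\tau\sqrt{\Lambda_g}$, by (21) and $\sum|\alpha_i(\phi)\alpha_i(h)|\le\sqrt{2\Lambda_g}$.
- The third sum is at most $8D(\phi)D(h)$ in absolute value, by (16). By (17), its $L^2$ norm is at most $C\tau\sqrt{\Lambda_g}$.

Thus, $|\mathbb E\Delta\nu|\le C\tau\Lambda_g$. Finally, multiply (22) by $1_{\mathcal E}$ and average over the split. By (2), (18), and (19), $\mathbb E[1_{\mathcal E}\mathcal R(a)]\le(1+C\tau)\Lambda_g$, which proves (10). ∎

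### Proof of Theorem 2

Take $L$ states, each sampled $n$ times, with $k\equiv1$ and $\kappa(x,x')=1_{\{x=x'\}}$. Let $h\equiv\theta\in[-1,1]$ and
$$g(j)=\frac1{\omega(1+\eta\sigma_j)},\qquad\omega=20L,\qquad\eta=\frac1{2\sqrt n},\qquad\sigma_j\in\{\pm1\}.$$
Then $1/(30L)\le g\le1/(10L)$, so (1) holds. We have $\Gamma_g(x_i)\le2g_i^2/n$ and $\Lambda_g\le(\sum_i1/g_i)^{-1}$. The latter gives $\Lambda_g/g_i\le3/N$, so $\tau(g)\le1/n$.

Draw the signs independently and uniformly, and let $\bar\sigma$ be their average. By symmetry, $\eta\le1/2$, and $L\ge4$,
$$\mathbb E\Lambda_g\le\frac1{N\omega}\mathbb E\frac1{1+\eta\bar\sigma}=\frac1{N\omega}\mathbb E\frac1{1-\eta^2\bar\sigma^2}\le\frac{1+\eta^2/3}{N\omega}. \tag{23}$$

Given $\theta$, the $L$ blocks of measurements are independent. The noise $z\in\mathbb R^n$ of one block, scaled by $\sqrt\omega$, has density $(p_++p_-)/2$, where $p_\pm$ is the density of $\mathcal N(0,I/(1\pm\eta))$. Let
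$$T=\Big(\sum_lz_l\Big)^2,\qquad\hat\sigma=\mathbb E[\sigma\mid z]=\frac{p_+-p_-}{p_++p_-}.$$
The score for $\theta$ is $\sqrt\omega(1+\eta\hat\sigma)\sum_lz_l$. Since $\mathbb E[(1+\eta\sigma)^2T]=n$, the Fisher information of one block is
$$\omega\,\mathbb E[(1+\eta\hat\sigma)^2T]=\omega\big(n-\eta^2\,\mathbb E[(1-\hat\sigma^2)T]\big).$$

The function $\sqrt{p_+p_-}$ is $(1-\eta^2)^{n/4}$ times the standard Gaussian density. Hence,
$$\mathbb E\big[\sqrt{1-\hat\sigma^2}\,T\big]=\int T\sqrt{p_+p_-}=n(1-\eta^2)^{n/4},\qquad\mathbb ET=\frac n{1-\eta^2}.$$
The Cauchy–Schwarz and Bernoulli inequalities give
$$\mathbb E[(1-\hat\sigma^2)T]\ge n(1-\eta^2)^{n/2+1}\ge5n/8.$$
The total information is thus at most $N\omega(1-5\eta^2/8)$. Also, $\pi^2\le5L^2/8=N\omega\eta^2/8$. By (F3), the Bayes risk of any estimator is at least $1/(N\omega(1-\eta^2/2))$.

The supremum of a ratio is at least the ratio of the averages. By (23), it is at least
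$$\frac1{(1-\eta^2/2)(1+\eta^2/3)}\ge1+\frac{\eta^2}6=1+\frac1{24n}.\qquad\blacksquare$$

### Proof of Theorem 3

*(i)* Condition on the split and on the noise in $H^2$, and suppose $g\le v^2$. Then $g\le8u^2$, where the superscript indexes the half. By (3), $\lambda_{H^1,u^2}(x)-h(x)$ is Gaussian, with squared mean at most $\Lambda_{H^1,u^2}(x)$ and variance at most $16\Lambda_{H^1,u^2}(x)$. Its absolute value is therefore at most $7\sqrt{s\Lambda_{H^1,u^2}(x)}$, except with probability $2e^{-s}$.

Lemmas 1 and 2 give the corresponding bound for $\gamma_{H^1,u^2}(x)$, except with probability $4e^{-s}$. The other half is symmetric. The claim follows from Lemma 3(i), a union bound, and concavity of the square root.

*(ii)* By Lemma 3, (9) holds and $u^m\le2v^m\le8w$ for both $m$, with probability at least $1-2\delta$. The claim follows from (5) and (9).

*(iii)* The feasible profiles form a closed set that contains all large constant vectors. Choose one that minimizes $\sum_iw_i$. If $w_i>\max(g_i,2^{-J})$, then one of the two leverages of sample $i$ equals $t/32$. Otherwise, $w_i$ could be decreased slightly, since by (5) this does not increase the leverage of any other sample. On the other hand,
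$$\sum_i\frac{\Lambda_w(x_i)}{w_i}=\operatorname{tr}(I-A_w^{-1})\le d_k,\qquad\sum_i\frac{\Gamma_w(x_i)}{2w_i^2}=\operatorname{tr}(I-\tilde A_w^{-1})\le d_\kappa .$$
Hence, there are at most $32(d_k+d_\kappa)/t$ such samples. ∎

## References

[1] M. Menner and K. Berntorp, "Gaussian processes with state-dependent noise for stochastic control," arXiv:2305.16229, 2023.

[2] P. Goldberg, C. Williams, and C. Bishop, "Regression with input-dependent noise: A Gaussian process treatment," *NIPS*, 1997.

[3] K. Kersting, C. Plagemann, P. Pfaff, and W. Burgard, "Most likely heteroscedastic Gaussian process regression," *ICML*, 2007.

[4] K. Potter et al., "Scalable heteroskedastic Gaussian process models for large inhomogeneous datasets," arXiv:2608.18018, 2026.

[5] J. Kirschner and A. Krause, "Information directed sampling and bandits with heteroscedastic noise," *COLT*, 2018.

[6] A. Makarova, I. Usmanova, I. Bogunovic, and A. Krause, "Risk-averse heteroscedastic Bayesian optimization," *NeurIPS*, 2021.

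[7] M. Che et al., "Efficient heteroscedastic Bayesian optimization for risk-aware AutoRL," arXiv:2607.26680, 2026.

[8] R. Carroll, "Adapting for heteroscedasticity in linear models," *Ann. Statist.*, 1982.

[9] P. Robinson, "Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form," *Econometrica*, 1987.

[10] T. Rothenberg, "Approximate normality of generalized least squares estimates," *Econometrica*, 1984.

[11] R. Kackar and D. Harville, "Approximations for standard errors of estimators of fixed and random effects in mixed linear models," *JASA*, 1984.

[12] R. Carroll and W. Härdle, "Second order effects in semiparametric weighted least squares regression," *Statistics*, 1989.

[13] D. Baby, A. Das, D. Nagaraj, and P. Netrapalli, "Near optimal heteroscedastic regression with symbiotic learning," *COLT*, 2023.

[14] J. Weltz et al., "Experimental designs for heteroskedastic variance," arXiv:2310.04390, 2023.

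[15] Y. Liang and H. Yuan, "Learning entangled single-sample Gaussians in the subset-of-signals model," *COLT*, 2020.

[16] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[17] H. Hartley, J. Rao, and G. Kiefer, "Variance estimation with one unit per stratum," *JASA*, 1969.

[18] E. Dobriban and W. Su, "Robust inference under heteroskedasticity via the Hadamard estimator," arXiv:1807.00347, 2018.

[19] T. Amemiya, "A note on a heteroscedastic model," *J. Econometrics*, 1977.

[20] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[21] A. Schick, "On asymptotically efficient estimation in semiparametric models," *Ann. Statist.*, 1986.

[22] N. Kakwani, "The unbiasedness of Zellner's seemingly unrelated regression equations estimators," *JASA*, 1967.

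[23] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[24] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[25] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
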